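# Regularized Fingerprinting with Misspecified Mode Variances: Valid Confidence Intervals and the Order of Their Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Detection and attribution studies borrow their error covariance from climate model control runs. Current guarantees for regularized fingerprinting require simulated and observed variability to have equal or proportional covariances. We require only that they asymptotically commute, so the models may misstate the variance of each mode by its own unknown, bounded factor. The data are Gaussian with bounded spectra, the dimension $N$ is proportional to the number $m$ of control runs, and no combination of fingerprints is close to an eigenvector. We construct an explicit, asymptotically valid interval for a scaling factor whose length is of order $N^{-1/2}$, even when $m<N$. We then find the cost of this validity for regular spectra, delocalized fingerprints, and forced ensembles that grow more slowly than $m$. The shortest valid interval exceeds the best interval that trusts the models by a factor $1+\Theta(N/m)$, for every limiting ratio. Length is measured when the models are correct, in the worst case over rotations of the coordinates, and the lower bound covers all procedures. It rests on a local asymptotic normality theorem in which the linear shrinkage path is sufficient. That theorem also limits the power of invariant residual consistency tests.

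## 1 Introduction

Statements about human influence on climate rest largely on detection and attribution analyses. Observations are regressed on simulated responses to external forcings, called fingerprints. A forcing is detected when the confidence interval for its coefficient, the scaling factor, lies above zero. Only one climate record is observed, so the width of this interval is taken from unforced control runs of climate models.

The fingerprints are themselves noisy, which led to total least squares (Allen and Stott, 2003). Control runs are few, which led to shrinkage of their sample covariance (Ribes et al., 2009; Li et al., 2023; see also Qiu et al., 2026). Li and Li (2025) estimated the variance of the scaling factor estimator consistently along the linear shrinkage path and selected the best point on that path.

This theory supposes that the models reproduce the covariance of the real climate. Allen and Tett (1999) warned that models can have too little variance in some modes and that optimization may give those modes high weight. They proposed a residual consistency test as a safeguard. Its adequacy was challenged by McKitrick (2022), and Chen et al. (2024) review the conditions involved. Li and Li (2025) list heterogeneous variability and goodness-of-fit testing as open directions. The closest subsequent results (Li and Li, 2026a,b) allow unknown scalar multiples of a common covariance. Katzfuss et al. (2017) and Baugh and McKinnon (2022) give each mode an unknown variance in a Bayesian analysis, but treat the modes as known.

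With known modes, the problem is heteroskedastic regression, and the methods of White (1980) or Ibragimov and Müller (2010) apply. When $m$ is comparable to $N$, the modes cannot be estimated consistently. This leaves the following question. *If the models have the right modes but arbitrarily wrong variances, is valid attribution possible, and how much precision must it give up?*

We give three answers for Gaussian data with bounded spectra and $N/m\to c\in(0,\infty)$.

1. Valid intervals exist for every $c$, provided no combination of fingerprints is close to an eigenvector (Theorem 1).
2. For regular designs and large forced ensembles, their least possible relative excess length is of order $c$, for small and large $c$ alike (Theorem 2).
3. For regular designs with known fingerprints, the shrinkage path holds all rotation-invariant information about discrepancies along the spectral components of the fingerprints (Theorem 3). For large $c$, some discrepancies multiply the variance of the estimates by a factor $o(c^2)$ while every invariant test has almost trivial power (Corollary 1).

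Section 2 presents the procedures and results, and Section 3 discusses them. The proofs are in the Supplementary Materials.

## 2 Methodology

Consider the errors-in-variables model
$$
Y=X\beta+\epsilon,\qquad \tilde X_{ik}=X_i+\eta_{ik}\quad(k\le n_i,\ i\le p),\qquad Z_1,\dots,Z_m\sim\mathcal N(0,\Sigma),
$$
where $X=(X_1,\dots,X_p)$ is $N\times p$, $\epsilon\sim\mathcal N(0,\Sigma_Y)$, $\eta_{ik}\sim\mathcal N(0,\Sigma_{ik})$, and all random vectors are independent. In the *classical model*, $\Sigma_Y=\Sigma_{ik}=\Sigma$.

The target is $\beta_1$. Fix $\alpha\in(0,1/2)$ and let $z=z_{1-\alpha/2}$. Write $S=m^{-1}\sum_jZ_jZ_j^T$, and let $\Pi(\cdot)$ denote the spectral projections of $\Sigma$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

**Assumption 1.** The number $p$ is fixed, $n_i\ge2$, and $N/m\to c\in(0,\infty)$. Both $\beta$ and $\|X\|^2/N$ are bounded. The spectrum of $\Sigma$ lies in a known interval $[a,b]\subset(0,\infty)$.

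**Assumption 2.** The eigenvalues of $\Sigma_Y$ and all $\Sigma_{ik}$ are bounded away from zero and infinity by unknown constants. Uniformly over these matrices $\Sigma'$, $\|\Sigma\Sigma'-\Sigma'\Sigma\|\to0$.

**Assumption 3.** $\liminf_N\min_{\tau\in[a,b],|h|=1}N^{-1}|(\Sigma-\tau I)Xh|^2>0$.

Assumption 2 includes scalar inflation, added white noise, and any bounded reassignment of variances to the eigenvectors of $\Sigma$. Some restrictions of this kind are needed, because adding $t^2Xhh^TX^T/N$ to $\Sigma_Y$ is the same as moving $\beta$ at random by an amount of order $t/\sqrt N$. If $Xh$ were an eigenvector, this change would respect Assumption 2.

We call a sequence of closed intervals $\mathcal C_N$ **robust** if $\liminf P(\beta_1\in\mathcal C_N)\ge1-\alpha$ along every parameter sequence satisfying Assumptions 1–3.

### 2.1 Bias-Corrected Powers of the Sample Covariance Matrix

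Split each forced ensemble as evenly as possible, and let $W$ and $\tilde X$ be the two $N\times p$ matrices of half-ensemble means. We use $W$ as a split-sample instrument (cf. Angrist and Krueger, 1995). The error $r=Y-\tilde X\beta\sim\mathcal N(0,\Sigma_r)$ is independent of $(W,S)$, and $\Sigma_r$ satisfies Assumption 2.

Put $\hat\kappa=\lambda/\{1-m^{-1}\operatorname{tr}S(S+\lambda I)^{-1}\}$, which is $\lambda\{1+(N/m)\Theta_1(\lambda)\}$ in the notation of Li and Li (2025). Define matrices $U_k$ by expanding the shrinkage weight for large $\lambda$:
$$
R(\lambda):=\frac{\lambda}{\hat\kappa}(S+\lambda I)^{-1}=\sum_{k\ge0}(-1)^k\hat\kappa^{-k-1}U_k.\tag{1}
$$
Thus $U_0=I$, $U_1=S$ and $U_2=S^2-m^{-1}\operatorname{tr}(S)S$. These matrices play the role of the unbiased moment estimators of Kong and Valiant (2017). Let
$$
\hat G_k=N^{-1}W^TU_k\tilde X,\qquad \hat\beta^0=\hat G_0^{-1}W^TY/N,\qquad \hat r=Y-\tilde X\hat\beta^0 .
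$$
For a polynomial $q(\tau)=\sum_kq_k\tau^k$ with $q_k\in\mathbb R^p$, let $\xi(q)=N^{-1/2}\sum_kq_k^TW^TU_kr$. Denote its divided differences by $q[\tau_0,\dots,\tau_k]$.

**Proposition 1.** *Under Assumptions 1–3, every subsequence has a further subsequence along which the measures*
$$
\frac{\operatorname{tr}\Pi}{N},\quad \frac{\operatorname{tr}\Sigma_r\Pi}{N},\quad \frac{X^T\Pi X}{N},\quad \frac{W^T\Pi W}{N},\quad \frac{W^T\Sigma_r^{1/2}\Pi\,\Sigma_r^{1/2}W}{N}
$$
*converge weakly in probability to nonrandom limits $H,H_r,G,G^W,\gamma$. Along it, the $\xi(q)$ are jointly asymptotically centered normal with covariance $\int q^Td\gamma\,q'+B(q,q')$, where*
$$
B(q,q')=\sum_{k\ge1}c^k\!\int q[\tau_0,\dots,\tau_k]^T\tau_0G^W(d\tau_0)\,q'[\tau_0,\dots,\tau_k]\;\tau_kH_r(d\tau_k)\prod_{i=1}^{k-1}\tau_i^2H(d\tau_i).
$$
*The $k$th moments of $H,H_r,G,G^W$ are consistently estimated by $\operatorname{tr}U_k/N$, $\hat r^TU_k\hat r/N$, $\hat G_k$ and $W^TU_kW/N$. Hence $B(q,q')$ has a consistent plug-in estimator.*

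The remaining nuisance parameter is the positive semidefinite matrix measure $\gamma$. We write $G_k=\int\tau^kdG$.

### 2.2 A Robust Confidence Interval

Let $\zeta_k=N^{-1/2}W^TU_k\hat r$, and define
$$
\hat M(\tau)=\sum_{k=1}^2(\tau^k\hat G_0-\hat G_k)^T(\tau^k\hat G_0-\hat G_k),\qquad \hat A=\max_{\tau\in[a,b]}\{\hat M(\tau)^{-1}\}_{11}.
$$
Throughout, an interval is the whole line if a required inverse does not exist.

**Theorem 1.** *For every $c\in(0,\infty)$, the interval*
$$
\hat\beta_1^0\pm\frac{\cot(\pi\alpha/2)}{\sqrt N}\big\{\hat A\,(|\zeta_1|^2+|\zeta_2|^2)\big\}^{1/2}\tag{2}
$$
*is robust. Under Assumptions 1–3, its length is $O_P(N^{-1/2})$.*

Wherever in the spectrum the models understate the variance, the missing variance also enters $\zeta_1$ or $\zeta_2$. The interval therefore needs no bound on the size of the discrepancy.

### 2.3 The Cost of Robustness

We measure the cost by the length of a robust interval when the models happen to be correct. The next assumption concerns only the design at which length is evaluated.

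**Assumption 4.** The spectrum of $\Sigma$ lies in a fixed interval $\mathcal I\subset[a,b]$, and the limits $H$ and $G$ exist. For some $L\ge1$, their densities on $\mathcal I$ lie between $L^{-1}$ and $L$, and between $L^{-1}I_p$ and $LI_p$, respectively. Moreover, $|X^Tu|\le L$ for each $u$ in some orthonormal eigenbasis of $\Sigma$.

This implies Assumption 3. Below, $C$ denotes constants depending only on $\alpha,p,a,b,L$, and in particular not on $c$. Let $n=\liminf_N\min_in_i\in[2,\infty]$.

Let $E_{O,\beta}$ refer to the classical model with design $(OX,O\Sigma O^T)$, where $O$ is orthogonal. Define
$$
\mathcal L(\mathcal C)=\sup_{M<\infty}\ \limsup_{N\to\infty}\ \sup_{O,\ |\beta|\le L}E_{O,\beta}\min\{\sqrt N|\mathcal C_N|,M\}.
$$
The supremum over $O$ expresses that the modes are not known in advance. It has no effect on rotation-invariant procedures, which include those based on spectral shrinkage.

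The benchmark is defined by
$$
\|q\|_c^2=\sum_{k\ge0}c^k\!\int q[\tau_0,\dots,\tau_k]^*\tau_0G(d\tau_0)\,q[\tau_0,\dots,\tau_k]\prod_{i=1}^k\tau_i^2H(d\tau_i),\qquad
\sigma_*^2=\inf_{\int dG\,q=e_1}\|q\|_c^2 .
$$
Robinson and Latimer (2025) study a related variational problem for Hotelling's test.

To interpret $\sigma_*$, let $\hat\beta_1(q)=\hat\beta_1^0+N^{-1}\sum_kq_k^TW^TU_k\hat r$. If $\int dG\,q=e_1$, then $\sqrt N\{\hat\beta_1(q)-\beta_1\}=\xi(q)+o_P(1)$. In the classical model, $H_r=s\tau H$ and $\gamma=s\tau G^W$, where $1\le s\le1+C/n$ and $G\preceq G^W\preceq(1+C/n)G$. The limiting variance is then consistently estimable, and
$$
\|q\|_c^2\le\operatorname{Var}\xi(q)\le(1+C/n)\|q\|_c^2.\tag{3}
$$
For $n=\infty$, Wald intervals therefore come arbitrarily close to length $2z\sigma_*$. Section A.6 shows that, when $\sum_in_i=o(m)$, no interval valid throughout the classical model is shorter.

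**Theorem 2.** *Suppose Assumptions 1 and 4 hold and $\sum_in_i=o(m)$. For every $c\in(0,\infty)$,*
$$
1+\frac cC\ \le\ \inf_{\mathcal C\ \mathrm{robust}}\frac{\mathcal L(\mathcal C)}{2z\sigma_*}\ \le\ 1+C\Big(c+\frac1n\Big).
$$
*The upper bound is achieved by intervals that use $\alpha,a,b,L,c$, but not $H$ or $G$.*

Thus the excess length is of exact order $N/m$ whenever $n\ge1/c$. If $c$ exceeds a small constant $c_0$, interval (2) has this order.

For $c\le c_0$ we use a different construction. A vector $w$ and its modulation $e^{it\Sigma}w$ have the same variance under every covariance that commutes with $\Sigma$. The control runs can imitate this modulation, with bounded added noise, for $|t|$ up to order $m/N$. This yields about $m/N$ replicates of the estimation error.

Let $\ell=\lceil1/c\rceil$, and let $f_t$, $|t|\le3\ell$, be the polynomial approximations to $e^{it\tau}/\tau$ given in Lemma S3(c). Obtain $U[f_t]$ by substituting $U_k$ for $\tau^k$, and set
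$$
\hat J=\frac{W^TU[f_0]\tilde X}{N},\qquad \hat\beta=\hat J^{-1}\frac{W^TU[f_0]Y}{N},
$$
$$
\hat\mu_t=\hat J^{-1}\frac{W^TU[f_t]\tilde X}{N},\qquad \hat\xi_t=\hat J^{-1}\frac{W^TU[f_t](Y-\tilde X\hat\beta)}{\sqrt N}.
$$
Let $\xi_t$ be the last expression with $\beta$ in place of $\hat\beta$. Let $\hat B=(\hat B_{ts})$ be the plug-in estimate of the $B$-part of the limiting covariance $(E\xi_t\xi_s^*)$. Define
$$
\hat V=(\hat B_{00})_{11}+\frac1\ell\sum_{t=1}^\ell\big\{|\hat\xi_{t1}|^2-(\hat B_{tt})_{11}\big\},\qquad
\hat\rho=\frac1{\ell^3}\int_0^1\Big|\sum_{t=1}^{3\ell}\hat\xi_te^{2\pi it\omega}\Big|^4d\omega .
$$
With $v_0=a/(2Lb)$, the interval is
$$
\hat\beta_1\pm N^{-1/2}\big\{z\max(\hat V,v_0)^{1/2}+K(c+\hat\rho)\big\}.\tag{4}
$$
The term $\hat\rho$ widens the interval when the variance is concentrated in a narrow part of the spectrum. If $\|\hat B\|+\sum_t\|\hat\mu_t\|_F^2>C_0$, we report the convex hull of (2) and (4). The constants $c_0,C_0,K$ depend only on $\alpha,p,a,b,L$.

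### 2.4 What a Residual Consistency Test Can Detect

Partition $\mathcal I$ into finitely many intervals, called cells, and let $\mathcal F$ be the space of $\mathbb R^p$-valued step functions on them. Write $x=X/\sqrt N$ and $\phi(\Sigma)x=\sum_i\phi_i(\Sigma)x_i$. Let $P_{N,\phi}$ be the law of $(OX,OY,OZ_1,\dots,OZ_m)$, where $O$ is an independent Haar orthogonal matrix and
$$
Y=\phi(\Sigma)x+\epsilon,\qquad\epsilon\sim\mathcal N(0,\Sigma).
$$
A constant $\phi=h$ corresponds to $\beta=h/\sqrt N$. A random $\phi$ represents variability missing from the models.

**Theorem 3.** *Under Assumptions 1 and 4, there are statistics $\Delta_N(\phi)$, linear in $\phi\in\mathcal F$, such that under $P_{N,0}$*
$$
\log\frac{dP_{N,\phi}}{dP_{N,0}}=\Delta_N(\phi)-\tfrac12\mathcal J(\phi)+o_P(1),\qquad\Delta_N(\phi)\xrightarrow{\mathcal D}\mathcal N(0,\mathcal J(\phi)),
$$
*where*
$$
\mathcal J(\phi)=\sup_{q\ne0}\frac{(\int q^TdG\,\phi)^2}{\|q\|_c^2}.
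$$
*Each $\Delta_N(\phi)$ can be approximated arbitrarily well in probability by linear combinations of the entries of $N^{-1/2}X^T(S+\lambda I)^{-1}Y$ at finitely many $\lambda$.*

The shrinkage path is thus asymptotically sufficient for this family of perturbations.

**Corollary 1.** *Suppose Assumptions 1 and 4 hold and the data are $(X,Y,Z_1,\dots,Z_m)$, so that $W=\tilde X=X$. Let $1\le k\le c^2/C$ and $\varepsilon>0$. There is a bounded sequence $\Sigma_Y\succeq\Sigma$ with $\limsup\|\Sigma\Sigma_Y-\Sigma_Y\Sigma\|\le\varepsilon$ under which:*

1. *every $\hat\beta_1(q)$ with $\int dG\,q=e_1$ has asymptotic variance at least $k\sigma_*^2/N$;*
2. *every asymptotically level-$\alpha$ test of $\Sigma_Y=\Sigma$ that is invariant under rotations and under $Y\mapsto Y+Xh$ has limiting power at most $\alpha+Ck/c^2$.*

## 3 Discussion

Attribution does not require the models to reproduce the variance of each mode. The cost of dropping that requirement is governed by the number of control runs per dimension. In the application of Li and Li (2025), $m=181$ and $N/m$ ranges from about 1.1 to 3.8, so the analysis lies in the regime where this cost does not vanish. Corollary 1 shows that, for large $N/m$, passing a residual consistency test cannot certify the usual error bars.

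The results have limits. Theorem 2 gives the order of the cost but not its constant. Interval (2) uses a Cauchy quantile and will often be conservative, and neither interval has been evaluated numerically. The theory assumes Gaussian data, bounded spectra, correct fingerprint shapes and identically distributed control runs. The lower bound uses covariances that commute with $\Sigma$ asymptotically, and we do not claim it for the smaller class that commutes exactly. Sharp constants and spiked spectra are natural next problems.

## Supplementary Materials

### A.1 Technical Lemmas

The first lemma is in the spirit of Mickey and Brown (1966).

**Lemma S1.** *If $(\xi_0,\xi)$ is centered Gaussian with $0<E\xi_0^2\le E|\xi|^2$, and $t=\cot(\pi\alpha/2)$, then $P(|\xi_0|\ge t|\xi|)\le\alpha$.*

*Proof.* Let $V=E\xi_0^2$. As a quadratic form in standard normals, $\xi_0^2-t^2|\xi|^2$ has trace at most $(1-t^2)V<0$. It has at most one positive eigenvalue $l_0$, and $l_0\le V$. If it has none, the claim is immediate. Otherwise it equals $l_0g_0^2-\sum_{i\ge1}l_ig_i^2$ with $l_i\ge0$ and $\sum_{i\ge1}l_i\ge t^2l_0$. The function $y\mapsto P(g_0^2\ge y)$ is decreasing and convex. Jensen's inequality, with weights proportional to $l_i$, bounds the probability by $P(g_0^2\ge t^2g_1^2)=\alpha$. ∎

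**Lemma S2.** *Let $g=(g_0,g')$ be a standard normal vector and $D$ a polynomial in $g$ of degree at most two. Let $T=t_0+\mathsf n(g)^4$, where $t_0\ge0$ and $\mathsf n$ is a seminorm whose fourth power is a polynomial. Suppose*
$$
\operatorname{Var}D\le\varrho,\qquad \|E(D\mid g_0)\|_{L^2}\le\varrho,\qquad ET\ge\varrho .
$$
*Then $P\{|g_0|\le z(1+D)_+^{1/2}+KT\}\ge1-\alpha$ for a constant $K$ depending only on $\alpha$.*

*Proof.* We use the inequality of Carbery and Wright (2001): a nonzero polynomial $f$ of degree at most four satisfies $P(|f(g)|\le\varepsilon E|f(g)|)\le C\varepsilon^{1/4}$, in any dimension. For any fixed $\varrho_0>0$, applying it to $T$ settles the case $\varrho\ge\varrho_0$ with $K$ large. Assume now that $\varrho<\varrho_0$.

Write $D=d_0+d_1g_0+d_2g_0^2$ with $d=d(g')$. The hypotheses give $|Ed|+E|d|^2\le C\varrho$. For small $|d|$, the set $\{g_0:g_0^2\le z^2(1+D)\}$ is an interval $[y_-,y_+]$, whose endpoints are smooth in $d$ and equal $-z$ and $z$ at $d=0$. Its normal measure is $1-\alpha$ plus a linear function of $d$ plus $O(|d|^2)$. This expansion holds trivially when $|d|$ is not small. Hence the probability with $K=0$ is at least $1-\alpha-C\varrho$.

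It remains to bound the gain from $T$. Put $\mathsf n_4=\{E\mathsf n(g)^4\}^{1/4}$. Convexity and symmetry give $\mathsf n(1,0)\le\mathsf n_4$ and
$$
E\mathsf n(z,g')^4\ge\max\{z^4\mathsf n(1,0)^4,\ E\mathsf n(0,g')^4\}\ge\mathsf n_4^4/C .
$$
By Carbery–Wright, $\mathsf n(z,g')\ge2\varepsilon_1\mathsf n_4$ with probability at least $1/2$, for some $\varepsilon_1\in(0,1)$ depending only on $\alpha$. On this event, $T\ge\varepsilon_1^4\varrho$ whenever $|g_0-z|\le\varepsilon_1$.

For small $\varrho_0$, with probability at least $1/4$ we have in addition $|y_+-z|\le\varepsilon_1/2$ and $g_0-z\sqrt{1+D}\le2(g_0-y_+)$ on $[y_+,y_++\varepsilon_1/2]$. Every $g_0$ with $0<g_0-y_+\le\min(\varepsilon_1,K\varepsilon_1^4\varrho)/2$ is then also covered. The gain is at least $\min(1,K\varrho)/C$, which exceeds the deficit for small $\varrho_0$ and large $K$. ∎

Write $\langle q,\phi\rangle=\int q^*dG\,\phi$, with norm $\|\cdot\|_G$. For fixed $c$, $\|\tau^kv\|_c$ grows at most exponentially in $k$, uniformly under Assumption 4. Power series with a large enough radius of convergence therefore converge in $\|\cdot\|_c$.

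**Lemma S3.** *Under Assumption 4, the following hold for polynomials $q$.*

*(a) $\|q\|_c^2\ge a\|q\|_G^2$. For each $d\ge1$, some step function $\bar q$ on $d$ equal subintervals of $\mathcal I$ satisfies $\|q-\bar q\|_G^2\le C\|q\|_c^2/(cd)$.*

*(b) If $c\ge1$, some affine function with slope at most $C\|q\|_c$ is uniformly within $C\|q\|_c/c$ of $q$ on $\mathcal I$.*

*(c) For small $c$, there are polynomials $f_t=\bar f_{-t}$, $|t|\le3\ell$, not depending on $H$ or $G$, with $|f_0-1/\tau|\le Cc$ and $|f_t-e^{it\tau}f_0|\le c^2f_0$ on $[a,b]$. For all $v,v_t\in\mathbb C^p$,*
$$
\|f_0v\|_c^2\le\|f_0v\|_0^2+Cc|v|^2,\qquad\Big\|\sum_tf_tv_t\Big\|_c^2\le C\sum_t|v_t|^2.
$$

*Proof.* (a) The first claim follows from the term $k=0$ of the norm. On a subinterval $I$ of length $l$, the average $\bar q$ satisfies $\int_I|q-\bar q|^2\le(l/2)\iint_{I^2}|q[s,t]|^2$. Sum over subintervals and use the term $k=1$.

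(b) Let $D^2=\iiint_{\mathcal I^3}|q[y,s,t]|^2$. The term $k=2$ gives $D\le C\|q\|_c/c$. The linear interpolant at $s,t$ has error $(y-s)(y-t)q[y,s,t]$. Averaging over $s,t\in I$ gives an affine $q_I$ with $l^{-1}\int_I|q-q_I|^2\le lD^2$. If $I'$ is a half of $I$, it follows that $\sup_{I'}|q_I-q_{I'}|\le C\sqrt l\,D$. Summing along dyadic intervals shrinking to a point gives $\sup_{\mathcal I}|q-q_{\mathcal I}|\le CD$. The slope of $q_{\mathcal I}$ is at most $C(\|q\|_G+D)$.

(c) Suppose $q(\tau)=\int\Psi(s)e^{is\tau}ds$ with $\Psi$ bounded and compactly supported. By the Hermite–Genocchi formula, $q[\tau_0,\dots,\tau_k]$ is the Fourier transform of the function equal to $(\pm i)^k\Psi(u_0+\dots+u_k)$ on the positive and negative orthants, and zero elsewhere. By Plancherel's identity, its squared $L^2(\mathbb R^{k+1})$ norm is $(2\pi)^{k+1}\int|\Psi(s)|^2|s|^k/k!\,ds$. Therefore
$$
\|q\|_0^2\le C\int|\Psi|^2,\qquad\|q\|_c^2-\|q\|_0^2\le C\int|\Psi(s)|^2(e^{Cc|s|}-1)\,ds.\tag{5}
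$$
Extend $1/\tau$ from $[a,b]$ to a real, smooth, compactly supported function $\int\psi(s)e^{is\tau}ds$. Define the entire functions
$$
F_t(\tau)=e^{it\tau}\int_{|s|\le\ell}\psi(s)e^{is\tau}ds.
$$
Since $\psi$ decays rapidly, $|F_0-1/\tau|\le Cc$ on $[a,b]$. For the same reason, the function $\Psi$ belonging to $\sum_tF_tv_t$ has $\int|\Psi|^2\le C\sum_t|v_t|^2$. Its support lies in $[-4\ell,4\ell]$. Thus (5) gives both norm bounds for the $F_t$. Take $f_t$ to be their Taylor polynomials of sufficiently high degree. ∎

### A.2 Preliminary Results and Proof of Proposition 1

Quadratic forms in $W/\sqrt N$ with bounded matrices concentrate at their means. The five limits therefore exist along subsequences by compactness.

Let $\kappa>\lambda$ solve
$$
\lambda=\kappa-c\int\frac{\tau\kappa}{\tau+\kappa}\,dH,
$$
and put $Q=(S+\lambda I)^{-1}$ and $\bar R=(\Sigma+\kappa I)^{-1}$. We use the following known facts (Chen et al., 2011; El Karoui and Kösters, 2011; see the supplement of Li and Li, 2025). For fixed $\lambda>0$ and bounded deterministic vectors $y,y'$, in probability,
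$$
\hat\kappa\to\kappa,\qquad1+m^{-1}\operatorname{tr}\Sigma Q\to\kappa/\lambda,\qquad y^T(\lambda Q-\kappa\bar R)y'\to0.\tag{6}
$$
Also, $\|S\|\le b':=b(2+\sqrt c)^2$ with probability tending to one.

We need the two-resolvent version, which follows by the usual leave-one-out argument. Let $A$ be a bounded deterministic matrix, and let primes on resolvents refer to a second value $\lambda'$. The form $y^TQAQ'y'$ is $O(m^{-1/2})$-Lipschitz in the underlying standard normals, so it concentrates at its mean. So do the corresponding normalized traces.

Let $Q_1$ omit $Z_1$, and put $\delta=Z_1^TQ_1Z_1/m$. The Sherman–Morrison formula gives
$$
E\,y^TSQAQ'y'=E\Big[\frac{y^TZ_1}{1+\delta}\Big\{Z_1^TQ_1AQ_1'y'-\frac{Z_1^TQ_1AQ_1'Z_1}{m(1+\delta')}Z_1^TQ_1'y'\Big\}\Big].
$$
The normalized quadratic forms in $Z_1$ concentrate in every $L^k$, and the linear forms have bounded moments. We may therefore replace the former by their means, integrate over $Z_1$, and restore $Q$, with total error $o(1)$. Using $SQ=I-\lambda Q$ and (6), we obtain, for $\tilde R=\lambda Q/\kappa$,
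$$
E\tilde RA\tilde R'=\bar R(A+t\Sigma)\bar R'+o(1),\qquad t=m^{-1}E\operatorname{tr}\Sigma\tilde RA\tilde R'.
$$
The error is small in operator norm because the sequences $y,y'$ were arbitrary. Taking the trace against $\Sigma/m$ gives, for large $\lambda,\lambda'$,
$$
y^TR(\lambda)AR(\lambda')y'=y^T\bar RA\bar R'y'+\frac{m^{-1}\operatorname{tr}\Sigma\bar RA\bar R'}{1-m^{-1}\operatorname{tr}\Sigma^2\bar R\bar R'}\;y^T\bar R\Sigma\bar R'y'+o_P(1).\tag{7}
$$

Now condition on $W$, take $A=\Sigma_r$, and let $y,y'$ be columns of $W/\sqrt N$. The $k$th divided difference of $1/(\tau+\kappa)$ is $(-1)^k\prod_i(\tau_i+\kappa)^{-1}$. Expanding the fraction in (7) as a geometric series therefore gives the series defining $B$, for these rational functions. Polynomial approximation of the square root shows that $\Sigma_r^{1/2}$ asymptotically commutes with $\Sigma$. The first term of (7) thus gives the integral against $\gamma$.

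On $\{\|S\|\le b'\}$, the bilinear forms in (7) are analytic and uniformly bounded functions of $(1/\hat\kappa,1/\hat\kappa')$ on a fixed bidisc about zero. By Vitali's theorem their Taylor coefficients converge. In view of (1), this proves the covariance formula for monomials, hence for polynomials. Given $(W,S)$, the $\xi(q)$ are exactly normal, which proves the limit law.

The same argument applied to (6) gives $y^T(U_k-\Sigma^k)y'\to0$. This yields the moment estimators on conditioning on $W,\tilde X,r$, and on taking $y=y'$ uniform on the sphere for the trace. Replacing $r$ by $\hat r$ is harmless because $|\hat r-r|=O_P(1)$. ∎

### A.3 Proof of Theorem 1

Work along a subsequence from Proposition 1, and let $M(\tau)$ be the limit of $\hat M(\tau)$. For $|h|=1$,
$$
\int(s-\tau)^2h^TG(ds)h=h^T\{(G_2-\tau^2G_0)-2\tau(G_1-\tau G_0)\}h\le(1+2b)\{h^TM(\tau)h\}^{1/2}.
$$
By Assumption 3, $M(\tau)$ is uniformly positive definite. Thus $\hat A\to A<\infty$, and $AM(\tau)\succeq e_1e_1^T$ on $[a,b]$.

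Put $\nu=G_0^{-1}\gamma G_0^{-1}$. Since $B$ vanishes on constants, $\sqrt N(\hat\beta_1^0-\beta_1)$ has limiting variance $\nu_{11}([a,b])>0$. Moreover,
$$
\zeta_k=N^{-1/2}(W^TU_kr-G_kG_0^{-1}W^Tr)+o_P(1).
$$
As $B$ is positive semidefinite, the Gaussian limit satisfies
$$
A\,E(|\zeta_1|^2+|\zeta_2|^2)\ge A\int\operatorname{tr}\{M(\tau)\,\nu(d\tau)\}\ge\nu_{11}([a,b]).
$$
Lemma S1 and the portmanteau theorem give the coverage. Tightness of the $\zeta_k$ gives the length. ∎

### A.4 Proof of the Upper Bound in Theorem 2

Lemma S3(a) and the choice $q=G_0^{-1}e_1$ give
$$
2v_0\le a(G_0^{-1})_{11}\le\sigma_*^2\le b(G_0^{-1})_{11}\le C.\tag{8}
$$
Under Assumption 4 we have $A\le C$, and (3) gives $E(|\zeta_1|^2+|\zeta_2|^2)\le C(1+c)^2$. Interval (2) thus has $\mathcal L\le C(1+c)$, which suffices for $c>c_0$.

Let $c\le c_0$, and pass to the Gaussian limit of Proposition 1. Then $\hat\xi_t=\xi_t-\mu_t\xi_0$, and $\xi_0$ is the limit of $\sqrt N(\hat\beta-\beta)$. Put $J=\int f_0\,dG$ and $\nu_t=J^{-1}\int e^{it\tau}f_0^2\,d\gamma\,J^{-1}$. We have $\|\nu_t\|\le\|\nu_0\|$ and
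$$
\Gamma_{ts}:=E\xi_t\xi_s^*=\nu_{t-s}+B_{ts}+O(c^2\|\nu_0\|).\tag{9}
$$

In the classical model under Assumption 4, (3) and Lemma S3(c) give $\|B\|\le\|\Gamma\|\le C$. They also give $\sum_t\|\mu_t\|_F^2\le C$, because $|\langle h,\sum_tf_tv_t\rangle|^2\le C|h|^2\sum_t|v_t|^2$. Fix $C_0$ above the sum of these two bounds.

*Coverage.* Consider any sequence satisfying Assumptions 1–3. If $\|B\|+\sum_t\|\mu_t\|_F^2>C_0$, the reported interval contains (2) with probability tending to one. We may thus assume the reverse inequality. We may also assume that $V:=(\Gamma_{00})_{11}\ge v_0$, since otherwise coverage is immediate.

Define $\rho=c+\ell^{-1}\sum_{t=0}^{2\ell}\|\nu_t\|_F^2$, so that $\ell\rho\ge1$. By (9),
$$
\sum_{|t|,|s|\le\ell}\|\Gamma_{ts}\|_F^2\le C\ell^2\rho,\qquad\sum_{|t|\le\ell}\|\Gamma_{t0}\|_F^2\le C\ell\rho .
$$
The map $(\xi_t)\mapsto(\hat\xi_t)$ has norm at most $C$. The first bound therefore gives $\operatorname{Var}\hat V\le C\rho$. Expanding $|\hat\xi_{t1}|^2$ and using the second bound with Cauchy–Schwarz gives
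$$
|E\hat V-V|\le C\ell^{-1}(\ell\rho)^{1/2}\le C\rho .
$$
With $g_0=\xi_{01}/\sqrt V$,
$$
E(\hat V\mid g_0)-E\hat V=(g_0^2-1)\,\ell^{-1}\sum_{t=1}^\ell|E\hat\xi_{t1}g_0|^2,
$$
and the coefficient of $g_0^2-1$ is at most $C\rho/V$. Hence $D=\hat V/V-1$ satisfies the first two conditions of Lemma S2 with $\varrho=C\rho/\sqrt V$.

It remains to show that
$$
\rho\le C(c+E\hat\rho).\tag{10}
$$
By Parseval's identity, Jensen's inequality and (9),
$$
\ell^3E\hat\rho\ge\sum_{t=0}^{2\ell}\Big\|\sum_{s=1}^{3\ell-t}E\hat\xi_{s+t}\hat\xi_s^*\Big\|_F^2=\sum_{t=0}^{2\ell}\|(3\ell-t)\nu_t+b_t+\varepsilon_t\|_F^2 .
$$
Here $b_t=\sum_sB_{s+t,s}$, so $\sum_t\|b_t\|_F^2\le3\ell\|B\|_F^2\le C\ell^2$. The matrix $\varepsilon_t$ collects the error in (9) and the terms containing $\mu$. Since $\sum_{|s|\le3\ell}\|\Gamma_{s0}\|_F^2\le C(1+\ell\|\nu_0\|^2)$, Cauchy–Schwarz gives $\|\varepsilon_t\|_F\le C(1+\sqrt\ell\,\|\nu_0\|)$.

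For small $c_0$, the term $t=0$ yields $\|\nu_0\|^2\le C(1+\ell E\hat\rho)$. The whole sum then yields $\ell^2\sum_t\|\nu_t\|_F^2\le C(\ell^3E\hat\rho+\ell^2)$, which is (10).

Lemma S2 with $T=C(c+\hat\rho)/\sqrt V$ now gives coverage in the limit. Increasing $K$ by one makes the covering inequality strict, so the portmanteau theorem applies.

*Length.* In the classical model under Assumption 4, the convex hull is used with vanishing probability. Since $\|\Gamma\|\le C$, the Gaussian sum in $\hat\rho$ has second moment at most $C\ell$. Hence $E\hat\rho\le Cc$, and $\rho\le Cc$ by (10).

By (3) and (8), $V\ge2v_0$, so $\max(\hat V,v_0)\le\hat V+(\hat V-V)^2/v_0$. Jensen's inequality gives $\mathcal L\le2z(V+Cc)^{1/2}+Cc$. Finally, let $J_0=\int\tau^{-1}dG$. By (3) and Lemma S3(c),
$$
V\le(1+C/n)\|f_0J^{-1}e_1\|_c^2\le(1+C/n)\{(J_0^{-1})_{11}+Cc\}.
$$
Since $(J_0^{-1})_{11}$ is the infimum of $\|q\|_0^2$ subject to $\int dG\,q=e_1$, it is at most $\sigma_*^2$. This proves the upper bound. ∎

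### A.5 Proof of Theorem 3

We work under $P_{N,0}$. In this section constants may also depend on $c$ and $\phi$. Put
$$
\bar m=m+1,\qquad S_+=(YY^T+mS)/\bar m,\qquad\Omega=\Sigma^{-1},\qquad w=\Omega\,\phi(\Sigma)x .
$$
We keep these symbols after rotation by $O$. Thus $x$ and $S_+$ are observed, while $\Omega$ and $w$ are random and unobserved. Let $\mathcal G=\sigma(x,S_+)$ and $\bar w=E(w\mid\mathcal G)$.

*Step 1: integration by parts.* Given all the data, $O$ has density proportional to $e^{-\mathcal H}$, where $\mathcal H=\bar m\operatorname{tr}(\Omega S_+)/2$, with respect to the uniform law on the orthogonal matrices producing the observed $x$. This conditional law is $\mathcal G$-measurable.

For $A=uv^T-vu^T$ with $\mathcal G$-measurable $u,v$ and $Ax=0$, let $\partial_A$ be the derivative along $O\mapsto e^{tA}O$. Put $D=\Omega S_+-S_+\Omega$. Then $\partial_Aw=Aw$, $\partial_A\Omega=A\Omega-\Omega A$, and $\partial_A\mathcal H=\bar m\,v^TDu$. Invariance of the uniform law gives, for smooth $f$,
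$$
E(\partial_Af\mid\mathcal G)=\bar m\,E(f\,v^TDu\mid\mathcal G).\tag{11}
$$
Conditionally on $S_+$ alone, the same identity holds without the restriction $Ax=0$. Our use of (11) is modelled on the argument of Mermin and Wagner (1966).

Let $(s_i,u_i)$ be the eigenpairs of $S_+$, and let $\psi_i=E(u_i^T\Omega u_i\mid S_+)\in[0,1/a]$. Taking $u=u_i$, $v=u_k$ and $f=u_k^TDu_i$ gives
$$
\bar m\,E\{(u_k^TDu_i)^2\mid S_+\}=(s_i-s_k)(\psi_k-\psi_i).
$$
In particular, $\psi_i\le\psi_k$ whenever $s_i>s_k$.

Cover $[0,b']$ by finitely many disjoint intervals $\mathcal W_j$ of length at most $\delta$. Let $P_j$ be the corresponding spectral projections of $S_+$, with ranks $N_j$. By monotonicity, the oscillations of $\psi$ over these windows sum to at most $1/a$. Hence
$$
\sum_{j:N_j>0}N_j^{-2}E(\|P_jDP_j\|_F^2\mid S_+)\le\frac{\delta}{a\bar m}.\tag{12}
$$
We also have $\|P_jDP_j\|\le2\delta/a$.

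*Step 2: limits within windows.* Suppose the spectral measure of a bounded deterministic vector with respect to $\Sigma$ tends to $\mu$. By (6), its spectral measure with respect to $S_+$ tends to the measure $\mathcal K\mu$ determined by
$$
\int\frac{d\mathcal K\mu(s)}{s+\lambda}=\frac\kappa\lambda\int\frac{d\mu(\tau)}{\tau+\kappa}.
$$
The map $\mathcal K$ is linear. It is positive, since every finite positive measure on $\mathcal I$ is such a limit. The eigenvalue distribution of $S_+$ tends to $F=\mathcal KH$, and Assumption 4 gives $L^{-2}FI_p\preceq\mathcal KG\preceq L^2FI_p$.

Choose window endpoints that are not atoms of $F$. Then $N_j/N\to F(\mathcal W_j)$ and $\lim|P_jw|^2\le CF(\mathcal W_j)$. Windows with $F(\mathcal W_j)=0$ can be discarded. In each remaining window, the regression coefficient of $P_jw$ on $P_jx$ tends to a constant vector $t_j$. The bounds above give $|t_j|\le C$, uniformly in $\delta$.

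Let $Q_j$ project onto the vectors in the range of $P_j$ that are orthogonal to $x$. Its rank $d_j$ is at least $N_j-p$, and
$$
Q_jw=P_j(w-xt_j)+o_P(1).\tag{13}
$$

*Step 3: no other direction can be predicted.* Let $v=\sum_jv_j$ be $\mathcal G$-measurable, with $v_j=Q_jv$ and $|v|\le1$. We may take $v=0$ outside $\mathcal A=\{N_j\ge NF(\mathcal W_j)/2\text{ for all }j\}$, an event of probability tending to one.

Apply (11) with $A=uv_j^T-v_ju^T$ and $f=(w^Tv)(w^Tu)$. Summing over an orthonormal basis $u$ of the range of $Q_j$ gives
$$
E\{(d_j-1)(w^Tv)(w^Tv_j)+(w^Tv_j)^2-|v_j|^2|Q_jw|^2\mid\mathcal G\}=\bar m\,E\{(w^Tv)\,v_j^TDQ_jw\mid\mathcal G\}.
$$
Divide by $d_j-1$, drop the square $(w^Tv_j)^2$, and sum over $j$. Cauchy–Schwarz and (13) give
$$
E(w^Tv)^2\le C\bar m^2\sum_jE|T_j(w-xt_j)|^2+o(1),\qquad T_j=1_{\mathcal A}N_j^{-1}P_jDP_j .
$$

Evaluate the right side in the original coordinates. There $w-xt_j$ is deterministic, with entries at most $C/\sqrt N$ in the eigenbasis of Assumption 4. Changing the signs of these basis vectors fixes $\Omega$ and the law of $S_+$. Hence $ET_j^TT_j$ is diagonal in that basis, and
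$$
E|T_j(w-xt_j)|^2\le CN^{-1}E\|T_j\|_F^2 .
$$
By (12), $E(w^Tv)^2\le C\delta+o(1)$, uniformly in $v$.

Let $w_\delta=\sum_jP_jxt_j$, which is $\mathcal G$-measurable. By (13), $w-w_\delta=\sum_jQ_jw+o_P(1)$, and all these vectors are bounded. Take $v$ to be a leading eigenvector of the conditional second-moment matrix of $\sum_jQ_jw$. This gives
$$
E\big\|\operatorname{Cov}(w\mid\mathcal G)+(\bar w-w_\delta)(\bar w-w_\delta)^T\big\|\le C\delta+o(1).
$$
Since $\delta$ is arbitrary,
$$
E\|\operatorname{Cov}(w\mid\mathcal G)\|\to0,\qquad\limsup_NE|\bar w-w_\delta|^2\le C\delta.\tag{14}
$$

*Step 4: the likelihood ratio.* The likelihood ratio $\Lambda$ is the average of $\exp(w^TY-w^T\Sigma w/2)$ over the conditional law of $O$, with $Y$ held fixed.

The matrix $(Y,Z_1,\dots,Z_m)$ is invariant in law under right multiplication by orthogonal matrices. Given $(O,\mathcal G)$, the vector $Y$ is therefore distributed as $\sqrt{\bar m}\,Mu$, where $MM^T=S_+$ and $u$ is uniform on the unit sphere of $\mathbb R^{\bar m}$. Write $(y,y')_+=y^TS_+y'$. On $\{\|S_+\|\le b'\}$, the conditional mean of $e^{y^TY}$ is $e^{(y,y)_+/2}+o(1)$, uniformly over bounded $y$. Also $(w,w)_+-w^T\Sigma w\to0$ in probability.

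Let $\tilde\Lambda=\exp\{\bar w^TY-(\bar w,\bar w)_+/2\}$, and let $w'$ be a conditionally independent copy of $w$. Then
$$
E\{(\Lambda-\tilde\Lambda)^2\mid\mathcal G\}=E\{e^{(w,w')_+}-2e^{(w,\bar w)_+}+e^{(\bar w,\bar w)_+}\mid\mathcal G\}+o_P(1).
$$
The three exponents are bounded, and by (14) they differ by $o_P(1)$. Thus $\Lambda=\tilde\Lambda+o_P(1)$. Set $\Delta_N(\phi)=\bar w^TY$. It is linear in $\phi$, and conditionally asymptotically normal with variance $(\bar w,\bar w)_+$.

*Step 5: the information.* For finitely many large $\lambda_l$, let
$$
y=\sum_l(S_++\lambda_lI)^{-1}xv_l,\qquad q(\tau)=\sum_l\frac{v_l}{\tau+\kappa_l}.
$$
By (6), $(w,y)_+\to\langle q,\phi\rangle$. Next use the identities
$$
\frac{s}{(s+\lambda)(s+\lambda')}=\frac{\lambda(s+\lambda)^{-1}-\lambda'(s+\lambda')^{-1}}{\lambda-\lambda'},\qquad\frac{\lambda-\lambda'}{\kappa-\kappa'}=1-c\int\frac{\tau^2\,dH}{(\tau+\kappa)(\tau+\kappa')}.
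$$
With (6) and a geometric series, they give $(y,y)_+\to\|q\|_c^2$. The terms with $\lambda=\lambda'$ follow by equicontinuity. By (14),
$$
(\bar w,\bar w)_+=2\langle q,\phi\rangle-\|q\|_c^2+(\bar w-y,\bar w-y)_++o_P(1).
$$

The functions $1/(s+\lambda)$ with large $\lambda$ have dense span in $L^2(F)$. We can therefore choose $y$ close to $w_\delta$, and by (14) the last quadratic term can be made arbitrarily small in probability. Hence $(\bar w,\bar w)_+$ tends to the supremum of $2\langle q,\phi\rangle-\|q\|_c^2$ over these $q$. Expansion in $1/\kappa$ shows that they have the same closure in $\|\cdot\|_c$ as the polynomials. The limit is thus $\mathcal J(\phi)$.

Finally, $\Delta_N(\phi)-y^TY$ has conditional mean zero and variance $(\bar w-y,\bar w-y)_+$. By the Sherman–Morrison formula,
$$
x^T(S_++\lambda I)^{-1}Y=(\lambda/\kappa)\,x^T(S+\lambda I)^{-1}Y+o_P(1).
$$
This proves the last claim. ∎

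### A.6 Proofs of the Lower Bound in Theorem 2 and of Corollary 1

Reveal $X$ to the statistician and keep $\Sigma_{ik}=\Sigma$. The forced runs become $o(m)$ additional control runs, which leaves $c$ unchanged. Regard $\mathcal J$ as an operator on $(\mathcal F,\langle\cdot,\cdot\rangle)$. It is positive definite because polynomials are dense in $L^2(G)$.

*Step 1: reduction to a Gaussian experiment.* Use equal cells of length $\eta$. Let $\Theta$ be a covariance operator on $\mathcal F$ that is block diagonal over cells, with $\|\Theta\|\le\theta_0$. Drawing $\phi\sim\mathcal N(h,\Theta)$ produces our model with
$$
\beta=h/\sqrt N,\qquad\Sigma_Y=\Sigma+\operatorname{Cov}\{\phi(\Sigma)x\}.
$$
The added matrix has norm at most $\theta_0+o(1)$ and preserves the spectral subspace of each cell. Its commutator with $\Sigma$ has norm at most $\eta\theta_0+o(1)$.

Fix a robust interval, $\theta_0$ and $\varepsilon>0$. For small enough $\eta$, its limiting coverage under all these models and their rotations is at least $1-\alpha-\varepsilon$. Otherwise a diagonal sequence would satisfy Assumptions 1–3 and contradict robustness.

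By Theorem 3, the experiments $(P_{N,\phi})$ converge to the experiment of observing $\mathcal N(\phi,\mathcal J^{-1})$. We use the asymptotic representation theorem: statistics that converge in law under every $\phi$ have the same limit laws as a randomized statistic in the limit experiment (van der Vaart, 1998, Theorems 9.3 and 9.4). By compactness and Le Cam's third lemma, it applies along a subsequence to the endpoints of $\sqrt N\mathcal C_N$ in $[-\infty,\infty]$.

The portmanteau theorem and Fatou's lemma now give a randomized interval $\mathcal C$ with two properties, for every $h$. Under $\mathcal N(h,\mathcal J^{-1})$, its expected length is at most $\mathcal L$. Under $\mathcal N(h,\mathcal J^{-1}+\Theta)$, it covers $h_1$ with probability at least $1-\alpha-\varepsilon$.

*Step 2: a bound in the Gaussian experiment.* We use a Lagrangian argument of the least favorable type (cf. Elliott et al., 2015). Let $\hat h$ be the generalized least squares estimator under the second covariance. Under that covariance it is independent of its residual, and $\hat h_1$ has variance
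$$
s^2=\min\Big\{\langle\psi,(\mathcal J^{-1}+\Theta)\psi\rangle:\ \psi\in\mathcal F,\ \textstyle\int dG\,\psi=e_1\Big\}.
$$
When $\Theta=0$, Hilbert space duality gives $s^2=\sup_hh_1^2/\mathcal J(h)=\sigma_*^2$.

Let $\Lambda$ be the likelihood ratio of the residual, second law to first, and let $\chi^2=E(\Lambda-1)^2$ under the first. Draw $h$ uniformly from a growing cube. Up to a vanishing total variation error, $\hat h$ is then uniform on the cube and independent of the pair formed by $\hat h-h$ and the residual. Put
$$
g(y)=\frac{2\Phi(y/2)-2+\alpha}{\Phi'(z)}.
$$
An interval of length $sy$ has $\mathcal N(0,s^2)$ measure at most $2\Phi(y/2)-1$. Taking expectations with $\hat h$ uniform and the residual drawn from its first law, we get
$$
E\Lambda g(|\mathcal C|/s)\ge-C\varepsilon-o(1),\qquad E\min(|\mathcal C|,Ms)\le\mathcal L+o(1).
$$

The function $g$ is bounded and strictly concave, with $g(2z)=0$, $g'(2z)=1$ and $g''(2z)<0$. For large $M$, therefore, $\min(y,M)\ge2z+g(y)+g(y)^2/C$ for all $y\ge0$. Completing the square gives
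$$
\min(y,M)\ge2z+\Lambda g(y)-C(\Lambda-1)^2 .
$$
It follows that
$$
\mathcal L\ge s\,(2z-C\chi^2-C\varepsilon).\tag{15}
$$
With $\Theta=0$, this argument needs validity only in the classical model, and it proves the benchmark bound $\mathcal L\ge2z\sigma_*$.

Suppose $\Theta'$ induces the same law as $\Theta$ modulo constant functions. Data processing and the Gaussian formula for $\chi^2$ give
$$
\chi^2\le\det\{I-(\mathcal J\Theta')^2\}^{-1/2}-1\le\operatorname{tr}\{(\mathcal J\Theta')^2\},\tag{16}
$$
provided the last trace is at most $1/2$. The bounds below are uniform in small $\eta$, so we may let $\varepsilon\to0$ in (15).

*Step 3: inflation across the spectrum.* By Lemma S3(a), $\|\mathcal J\|\le1/a$. The same lemma gives $\mathcal J(\phi)\le C\|\phi\|_G^2/(cd)$ whenever $\phi$ is orthogonal to the step functions on $d$ equal subintervals. These are $pd$ linear constraints, so the $(pd+1)$th largest eigenvalue of $\mathcal J$ is at most $C/(cd)$. Hence
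$$
\operatorname{tr}\mathcal J^2\le C(1+1/c).
$$

Take $\Theta=\Theta'=\theta I$ with $\theta=\varepsilon_0c/(1+c)$. Then $\chi^2\le C\varepsilon_0\theta$ by (16). Minimizing the two terms of $s^2$ separately and using (8),
$$
s^2\ge\sigma_*^2+\theta(G_0^{-1})_{11}\ge\sigma_*^2(1+\theta/b).
$$
For a small constant $\varepsilon_0$, (15) gives
$$
\mathcal L\ge2z\sigma_*\{1+\min(c,1)/C\}.\tag{17}
$$

*Step 4: inflation where it is least visible.* Let $c\ge1$. The squared first coordinates of a $G_0$-orthonormal basis of generalized eigenvectors of $(G_1,G_0)$ sum to $(G_0^{-1})_{11}$. We can therefore choose $h$ and $\tau_*\in\mathcal I$ with
$$
G_1h=\tau_*G_0h,\qquad h^TG_0h=1,\qquad h_1^2\ge1/C .
$$
Let $I_1,\dots,I_d$ be the cells lying within distance $1/c$ of $\tau_*$, so that $d\eta\ge1/(Cc)$ for small $\eta$. Put $\phi_j=1_{I_j}G(I_j)^{-1}G_0h$.

The vector measure $dG\,(\phi_j-h)$ has total mass zero and total variation at most $C$. It integrates $\tau-\tau_*$ to a vector of norm at most $C/c$. Lemma S3(b) thus gives $|\langle q,\phi_j-h\rangle|\le C\|q\|_c/c$, that is,
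$$
\mathcal J(\phi_j-h)\le C/c^2.\tag{18}
$$

Let $\Theta$ and $\Theta'$ be the covariances of $td^{-1/2}\sum_jg_j\phi_j$ and $td^{-1/2}\sum_jg_j(\phi_j-h)$, where the $g_j$ are independent standard normals and $t\le\varepsilon_0c$. Then $\|\Theta\|\le Ct^2/(d\eta)\le Ct^2c$, uniformly in $\eta$. By (18), $\operatorname{tr}\mathcal J\Theta'\le Ct^2/c^2$, so (16) gives $\chi^2\le Ct^4/c^4$.

If $\int dG\,\psi=e_1$, then $h_1=\langle\psi,h\rangle$, and so
$$
h_1^2\le2\langle\psi,\phi_j\rangle^2+2\langle\psi,\mathcal J^{-1}\psi\rangle\,\mathcal J(\phi_j-h).
$$
Average over $j$ and multiply by $t^2$. For small $\varepsilon_0$ this gives $s^2\ge t^2h_1^2/2$. With $t=\varepsilon_0c$, (15) yields $\mathcal L\ge c/C$. Together with (8) and (17), this proves the lower bound for every $c$. ∎

*Proof of Corollary 1.* Use the alternative of Step 4 with $t^2=2k\sigma_*^2/h_1^2$ and small $\eta$. The condition $k\le c^2/C$ ensures $t\le\varepsilon_0c$. The limiting variance of $\xi(q)$ is
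$$
\|q\|_c^2+t^2d^{-1}\sum_j\langle q,\phi_j\rangle^2 .
$$
By (18) and the preceding calculation, this is at least $t^2h_1^2/2=k\sigma_*^2$.

An invariant test has the same power after Haar averaging and after replacing $\Theta$ by $\Theta'$. By Theorem 3 and the representation theorem, its limiting power exceeds $\alpha$ by at most the total variation distance between $\mathcal N(0,\mathcal J^{-1})$ and $\mathcal N(0,\mathcal J^{-1}+\Theta')$. By the determinant bound in (16), this distance is at most $Ct^2/c^2\le Ck/c^2$. ∎

## References

Allen, M. R. and Stott, P. A. (2003). Estimating signal amplitudes in optimal fingerprinting, part I: Theory. *Climate Dynamics* 21.

Allen, M. R. and Tett, S. F. B. (1999). Checking for model consistency in optimal fingerprinting. *Climate Dynamics* 15.

Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econom. Statist.* 13.

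Baugh, S. and McKinnon, K. A. (2022). Bayesian quantification of covariance matrix estimation uncertainty in optimal fingerprinting. arXiv:2208.02919.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

Chen, H., Chen, S. X. and Mu, M. (2024). A statistical review on the optimal fingerprinting approach in climate change studies. *Climate Dynamics* 62.

Chen, L. S., Paul, D., Prentice, R. L. and Wang, P. (2011). A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. *J. Amer. Statist. Assoc.* 106.

El Karoui, N. and Kösters, H. (2011). Geometric sensitivity of random matrix results. arXiv:1105.1404.

Elliott, G., Müller, U. K. and Watson, M. W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica* 83.

Ibragimov, R. and Müller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* 28.

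Katzfuss, M., Hammerling, D. and Smith, R. L. (2017). A Bayesian hierarchical model for climate change detection and attribution. *Geophys. Res. Lett.* 44.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45.

Li, H. and Li, Y. (2025). Regularized fingerprinting with linearly optimal weight matrix in detection and attribution of climate change. arXiv:2505.04070.

Li, H. and Li, Y. (2026a). Adaptable fingerprinting with nonlinear shrinkage for climate change detection and attribution under variance heterogeneity. arXiv:2608.12496.

Li, H. and Li, Y. (2026b). Fingerprint analysis for climate change detection and attribution under a latent factor model. arXiv:2609.13488.

Li, Y., Chen, K., Yan, J. and Zhang, X. (2023). Regularized fingerprinting in detection and attribution of climate change with weight matrix optimizing the efficiency in scaling factor estimation. *Ann. Appl. Stat.* 17.

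McKitrick, R. (2022). Checking for model consistency in optimal fingerprinting: A comment. *Climate Dynamics* 58.

Mermin, N. D. and Wagner, H. (1966). Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. *Phys. Rev. Lett.* 17.

Mickey, M. R. and Brown, M. B. (1966). Bounds on the distribution functions of the Behrens–Fisher statistic. *Ann. Math. Statist.* 37.

Qiu, J., Chen, H. and Chen, S. X. (2026). Errors-in-variables regression for dependent data with estimated error covariance matrix: To prewhiten or not? arXiv:2601.01351.

Ribes, A., Azaïs, J.-M. and Planton, S. (2009). Adaptation of the optimal fingerprint method for climate change detection using a well-conditioned covariance matrix estimate. *Climate Dynamics* 33.

Robinson, B. D. and Latimer, V. (2025). Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.

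van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. *Econometrica* 48.
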